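# The Gauss–Galerkin particle filter in arbitrary dimension: a sharp superalgebraic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Gauss–Galerkin approximation of the nonlinear filter to general state spaces. The signal has a sectorial generator (for example, it is reversible) and a square integrable initial density. The sensor is bounded and measurable, and the horizon is finite. The error is measured on finitely many prescribed bounded statistics and on the predicted law of the future observations. With test functions adapted to the model and a suitable time step, $N$ particles with nonnegative weights give a mean error of at most
$$N^{-(\frac14-o(1))\frac{\log\log N}{\log\log\log N}}.$$
This bound depends on the model only through the constants in the assumptions, and not on the dimension of the signal. Over this class of models, no approximation by probability measures with $N$ atoms improves the constant $1/4$. We also give a signed version of the method whose coefficients can be precomputed by simulation.

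## 1 Introduction

Monte Carlo particle filters converge at the rate $N^{-1/2}$ whatever the dimension $d$ of the signal [1]. Most alternatives have guarantees that depend on $d$ or on smoothness. Quantization gives the rate $N^{-1/d}$ [15], and sequential quasi-Monte Carlo gives $o(N^{-1/2})$ [6]. Spectral methods [5, 13] need a basis in $d$ variables, and cubature with recombination [12] matches polynomials in $d$ variables.

Campillo [3], building on Dawson [4], proposed to choose $N$ weighted particles so that the filtering equation holds exactly on a space of polynomials. He observed good accuracy with very few particles and proved convergence for $d=1$, without a rate. He pointed out two limitations: the restriction to one dimension, and the lack of an explicit choice of $N$ for a given time step $\Delta$. Zhao and Sarmavuori [18] gave a convergent multidimensional moment filter. Its weights are signed, and its number of nodes grows faster than exponentially with $d$.

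We keep Campillo's principle and replace the polynomials by functions generated by the resolvents of the signal and by the sensor. Under assumptions (H1)–(H3) below, on a finite horizon and for the error criterion (2.2), we prove three results.

- The method converges faster than every power of $N$, independently of $d$, whichever positive quadrature is selected at each step (Theorem 3.1).
- The rate is optimal among all particle approximations (Theorem 4.1). Thus the worst-case number of particles needed for accuracy $\varepsilon$ satisfies
$$\log N=(4+o(1))\,\log(1/\varepsilon)\,\frac{\log\log\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
- A signed version estimates the prescribed statistics with $\varepsilon^{-o(1)}$ operations per time step, after polynomially many offline simulations of the signal (Proposition 5.1).

The first two results count particles and do not bound the cost of locating them. The asymptotics are slow, and we make no claim for small $N$.

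Several ingredients have precedents. Root-exponential approximation with geometrically spaced poles goes back to Newman [14]; see [17] for such rates in Lyapunov equations. Spaces of iterated resolvents are used in bilinear model reduction [2]. The closest estimate we know is [9, Theorem 2.4], which gives a low-rank approximation of each fixed truncation of the Neumann series of a generalized Sylvester equation. Controlling the remainder of a positive quadrature through one extra function appears, for static kernel quadrature, in [7]. Here that control must survive $T/\Delta$ arbitrary quadratures without the errors adding up. The last step of the lower bound is a counting argument of the type used in $N$-term approximation [10].

Section 2 states the assumptions and expands the signal semigroup. Section 3 proves convergence, first for discrete time and then for continuous time observation. Section 4 proves optimality, and Section 5 presents the signed algorithm.

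We use the following notation.

| Symbol | Meaning |
|---|---|
| $\langle\mu,g\rangle$ | $\int g\,d\mu$ |
| $\Sigma_\theta$ | the closed sector of half-angle $\theta$ around $\mathbb R_+$ |
| $\Lambda(N)$ | $\log\log N/\log\log\log N$ |

## 2 Approximation of the signal semigroup

### 2.1 The model

Let $X$ be a measurable Markov process on a standard Borel space $E$, with transition semigroup $(P_t)$ and initial law $\nu_0$. We observe
$$dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0,$$
where $W$ is a Wiener process in $\mathbb R^m$ independent of $X$. The filter $\nu_t$ is the law of $X_t$ given $\mathcal F_t=\sigma(Y_s,\,s\le t)$. We assume that there is a probability measure $\varpi$ on $E$ such that:

**(H1)** $P_t$ induces a strongly continuous semigroup $e^{-tA}$ on $L^2(\varpi)$, and the numerical range of $A+\omega$ lies in $\Sigma_\theta$, for some $\omega\ge0$ and $\theta<\pi/2$.

**(H2)** $\nu_0=p_0\varpi$ with $\|p_0\|_2\le M$.

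**(H3)** $h$ is measurable and $|h|\le\kappa$, with $\kappa\ge1$.

Here $\|\cdot\|_p$ is the norm of $L^p(\varpi)$. A signal that is reversible for $\varpi$ satisfies (H1) with $\theta=\omega=0$.

Assumption (H1) also holds for the diffusion on $\mathbb R^d$ associated with $\frac1{2\varpi}\operatorname{div}(\varpi a\nabla)+\beta\cdot\nabla$, provided $|a^{-1/2}\beta|\le b$. Indeed, with $\mathcal E(g)=\frac12\int a\nabla g\cdot\nabla\bar g\,d\varpi$, the drift term of the form has modulus at most $\frac12(\mathcal E(g)+2b^2\|g\|_2^2)$. So one may take $\theta=\pi/6$ and $\omega=2b^2$ for every $d$. With $\varpi=\frac12e^{-|x|}dx$, this covers the signal equations of [3].

Under the reference probability $\mathbb P^\circ$, the process $Y$ is a Wiener process independent of $X$ [1]. Put
$$U_tg(x)=\mathbb E_x^\circ\Big[g(X_t)\exp\Big(\int_0^th(X_s)\cdot dY_s-\tfrac12\int_0^t|h(X_s)|^2ds\Big)\Bigm|Y\Big].$$
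Itô's formula and the Markov property give the Zakai equation in mild form:
$$U_tg=P_tg+\int_0^tU_s(hP_{t-s}g)\cdot dY_s.\tag{2.1}$$
Let $\rho_t=\nu_0U_t$. Then $\nu_t=\rho_t/\langle\rho_t,1\rangle$, and $\langle\rho_t,1\rangle$ is the density of $\mathbb P$ with respect to $\mathbb P^\circ$ on $\mathcal F_t$. We write $\|\cdot\|_\circ$ for the norm of $L^2(\mathbb P^\circ)$.

Fix $T>0$ and a finite family $\Phi\ni1$ of measurable functions bounded by $1$. With $v=U_T1$, define for a signed measure $\eta$
$$\|\eta\|_*=\max_{\varphi\in\Phi}|\langle\eta,\varphi\rangle|+\mathbb E^\circ|\langle\eta,v\rangle|.\tag{2.2}$$
If $\eta$ is random, it is frozen in this expectation.

For probability measures $\mu$ and $\nu$, the second term of $\|\mu-\nu\|_*$ is the total variation norm between the laws of the whole path $(Y_s)_{s\le T}$ when $X_0\sim\mu$ and when $X_0\sim\nu$. The criterion therefore asks the particles to reproduce the estimates of interest and every prediction of the data over a period $T$. Some restriction on test functions is needed, since $N$ atoms cannot approximate a density on $\mathbb R^d$ in Wasserstein distance faster than $N^{-1/d}$.

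In Sections 2, 3 and 5, constants and $o(1)$ terms depend only on $(\theta,\omega,M,\kappa,m,T,|\Phi|)$.

### 2.2 An expansion in resolvents

Let $(\sigma_j)_{j\ge1}$ be the sequence $1;\ 1,2;\ 1,2,4;\ \dots$, whose $s$-th block is $1,2,\dots,2^{s-1}$. Let $e_j$ have the Laplace transform
$$\hat e_j(z)=\frac{\sqrt{2\sigma_j}}{z+\sigma_j}\prod_{i<j}\frac{z-\sigma_i}{z+\sigma_i}.$$
This Takenaka–Malmquist system is orthonormal in $L^2(\mathbb R_+)$. The functions $\hat e_1,\dots,\hat e_J$ span the proper fractions with denominator $\prod_{i\le J}(z+\sigma_i)$. Hence the span of $e_1,\dots,e_J$ is translation invariant. The whole system is complete, since its span contains every $t^ne^{-t}$.

For $\gamma\ge\max(1,2\omega)$ and bounded $g$, define at every point of $E$
$$F_jg=\sqrt{5j\gamma}\int_0^\infty e^{-\gamma t}e_j(\gamma t)P_tg\,dt,\qquad b_j(t)=\sqrt{\frac{\gamma}{5j}}\;e^{\gamma t}e_j(\gamma t).$$

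**Lemma 2.1.** *There are $C_1\ge1$ and $c_1>0$ such that, for $2\le p\le 8$:*

*(i) $\|F_j\|_{p\to p}\le C_1\gamma^{-1/2}e^{-c_1\sqrt j}$;*

*(ii) $\Delta\sum_{l\ge1}e^{-2\gamma l\Delta}b_j(l\Delta)^2\le1$ for every $\Delta>0$, and in particular $|b_j(t)|\le e^{\gamma t}t^{-1/2}$;*

*(iii) $P_t=\sum_jb_j(t)F_j$ in operator norm on $L^p(\varpi)$, for every $t>0$.*

**Proof.** (i) On $L^2$ we have $F_j=\sqrt{5j/\gamma}\,\hat e_j(B)$, where $B=1+A/\gamma$ has numerical range in $\frac12+\Sigma_\theta$. Let $\theta'=(\theta+\pi/2)/2$, and let $\mathcal C$ be the boundary of $\frac14+\Sigma_{\theta'}$. On $\mathcal C$ we have [11]
$$\|(z-B)^{-1}\|\le \operatorname{dist}(z,\tfrac12+\Sigma_\theta)^{-1}\le C/|z|.$$
For $z\in\mathcal C$, the first factor of $\hat e_j$ has modulus at most $|z|^{-1/2}$. Each other factor has modulus at most $1$, and at most some $q=q(\theta)<1$ when $\frac14\le|z|/\sigma_i\le2$.

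If $j$ lies in block $s+1$, then $s+2\ge\sqrt{2j}$, and the value $2^n$ occurs $(s-n)_+$ times in the preceding blocks. Split the Cauchy integral into the parts $|z|<2$ and $2^n\le|z|<2^{n+1}$, $n\geq 1$. This gives
$$\|\hat e_j(B)\|\le C\sum_{n\ge0}2^{-n/2}q^{(s-n)_+}\le Ce^{-c\sqrt j}.$$
Also $\|F_j\|_{\infty\to\infty}\le\sqrt{5j/\gamma}$ by the Cauchy–Schwarz inequality. The Riesz–Thorin theorem gives (i).

(ii) The transform of $(te_j)'$ is $-z\hat e_j'(z)$. At $z=\mathbf iy$,
$$\Big|\frac{z\hat e_j'}{\hat e_j}\Big|\le\frac{|y|}{|\mathbf iy+\sigma_j|}+\sum_{i<j}\frac{2\sigma_i|y|}{\sigma_i^2+y^2}\le j .$$
So $\|te_j'\|_{L^2}\le j+1$. For any $\delta>0$, comparing $e_j(l\delta)^2$ with the mean of $e_j^2$ over $[l\delta,(l+1)\delta]$ gives
$$\delta\sum_{l\ge1}e_j(l\delta)^2\le\int_\delta^\infty\big(e_j^2+2t|e_je_j'|\big)\,dt\le2j+3\le5j.$$
Take $\delta=\gamma\Delta$.

(iii) By (i) and (ii), the series converges in norm, locally uniformly in $t>0$. After multiplication by $e^{-\gamma t}$, each of its matrix elements is the expansion of the corresponding matrix element of $e^{-\gamma t}P_t$ in the orthonormal basis $\sqrt\gamma e_j(\gamma t)$. The two sides agree for almost every $t$, hence for every $t>0$ by continuity. ∎

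## 3 Particle solution of the Zakai equation

### 3.1 The Gauss–Galerkin filter

Let $\Delta=T/K$ and $t_k=k\Delta$. Put
$$y_k=Y_{t_{k+1}}-Y_{t_k},\qquad f_k=\exp\big(h\cdot y_k-\tfrac12|h|^2\Delta\big).$$
Let $V\ni1$ be a space of bounded measurable functions with $\dim V\le N$. Starting from $\mu_0^-=\nu_0$, repeat two steps.

1. *Quadrature.* Choose $\mu_k=\sum_{i=1}^Nw_k^{(i)}\delta_{x_k^{(i)}}$, with $w_k^{(i)}\ge0$, such that $\langle\mu_k,g\rangle=\langle\mu_k^-,g\rangle$ for all $g\in V$.
2. *Correction and prediction.* Set $\langle\mu_{k+1}^-,g\rangle=\langle\mu_k,f_kP_\Delta g\rangle$.

The output is $\nu_k^N=\mu_k/\langle\mu_k,1\rangle$.

Step 1 is always possible by Richter's theorem [16]: a finite nonnegative measure agrees, on any $N$-dimensional space of integrable functions, with a nonnegative measure having at most $N$ atoms. By measurable selection, the atoms and weights can be taken to be functions of the $V$-moments alone. This gives a closed recursion in at most $N$ real variables. More generally, we allow any $\mathcal F_{t_k}$-measurable choice.

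**Theorem 3.1.** *Assume (H1)–(H3). For all large $N$, and every $\Delta=T/K$ with*
$$e^{-(\log N)^2}\le\Delta\le1/\log N,$$
*there is a space $V$ as above such that every Gauss–Galerkin filter built on $V$ satisfies*
$$\max_{k\le K}\mathbb E\|\nu_k^N-\nu_{t_k}\|_*\le N^{-(\frac14-o(1))\Lambda(N)}+C\sqrt\Delta .$$

For the smallest admissible $\Delta$, the first term absorbs the second. Conversely, for a given small $\Delta$, the error is $O(\sqrt\Delta)$ with
$$N(\Delta)=\Delta^{-(2+o(1))/\Lambda(1/\Delta)}$$
particles. The proof takes the next two subsections.

### 3.2 Discrete time observation

For $\alpha\in\mathbb N^m\setminus\{0\}$, let $h_\alpha=\Delta^{(|\alpha|-1)/2}h^\alpha/\sqrt{\alpha!}$. Then $\mathbb E^\circ f_k=1$ and
$$\mathbb E^\circ[f_k(x)f_k(x')]=e^{\Delta h(x)\cdot h(x')}=1+\Delta\sum_\alpha h_\alpha(x)h_\alpha(x').\tag{3.1}$$
Let $U_k^\Delta=f_0P_\Delta\cdots f_{k-1}P_\Delta$, $\rho_k^\Delta=\nu_0U_k^\Delta$ and $v^\Delta=U_K^\Delta1$.

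**Parameters.** Put
$$\gamma=\log N,\qquad J=\lceil(\log N)^6\rceil,\qquad n=\lfloor N/(10|\Phi|J)\rfloor.$$
Define $r$ by $(C_2r)^{4r}=\gamma$, where the constant $C_2$ is chosen below. Then $r\sim\Lambda(N)/4$, and we may assume $r\ge2$.

Call a quantity *negligible* if it is at most $Ce^{-c(\log N)^3}$. This property survives multiplication by fixed powers of $N$, $1/\Delta$ and $e^{\gamma T}$.

**Words.** A word $w$ consists of a root $\varphi\in\Phi$ followed by finitely many letters $(\alpha,j)$ with $j\le J$. We attach to it a function $g_w$ and a weight $u(w)$. For a root, $g_\varphi=\varphi$ and $u(\varphi)=1$. For the children of $w$,
$$g_{w(\alpha,j)}=h_\alpha F_jg_w,\qquad u(w(\alpha,j))=u(w)\,u_{\alpha,j},$$
where
$$u_{\alpha,j}=C_1\kappa\,\gamma^{-1/2}(\kappa^2\Delta)^{(|\alpha|-1)/2}e^{-c_1\sqrt j}.$$
By Lemma 2.1, $\|g_w\|_8\le u(w)$.

We have $\gamma^{-1/(2r)}=(C_2r)^{-2}$ and $\sum_je^{-c_1\sqrt j/r}\le2r^2/c_1^2$. Since $\Delta\le1/\gamma$, we also have $m(\kappa^2\Delta)^{1/(2r)}\le\frac12$ for $C_2$ large. There are at most $m^i$ multi-indices of length $i$. Increasing $C_2$ if necessary, we obtain
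$$\sum_{\alpha,j}u_{\alpha,j}^{1/r}\le\frac{4mC_1\kappa}{c_1^2C_2^2}\le\frac12,\qquad\text{hence}\qquad\sum_wu(w)^{1/r}\le2|\Phi|.\tag{3.2}$$

Let $\mathcal W=\{w:u(w)\ge n^{-r}\}$. This set contains the roots and the parent of each of its other words. Let $\partial\mathcal W$ be the set of words outside $\mathcal W$ whose parent is in $\mathcal W$. By (3.2),
$$|\mathcal W|\le2|\Phi|n,\qquad\sum_{w\in\partial\mathcal W}u(w)^{1-1/r}\le2|\Phi|\,n^{2-r}.\tag{3.3}$$

**The test space.** The discarded functions are small only in $L^8(\varpi)$, and particles could sit where they are large. We prevent this with three nonnegative functions. The first two are
$$\Psi=\sum_{w\in\partial\mathcal W}\frac{g_w^2}{u(w)^{2-2/r}},\qquad\varrho(x)=\mathbb E^\circ|v(x)-v^\Delta(x)|.$$
We have $\varrho\le2$, and $\|\Psi\|_4\le2|\Phi|$ by (3.2). The function $\Psi$ is bounded, because only the last multi-index $\alpha$ ranges over an infinite set, and the series in $\alpha$ converges uniformly.

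Let $\mathcal G=\{g_w:w\in\mathcal W\}\cup\{\Psi,\varrho\}$. For $g\in\mathcal G$ and $1\le l\le2K$, define the residual $q_{g,l}$ pointwise by
$$P_{t_l}g=\sum_{j\le J}b_j(t_l)F_jg+q_{g,l}.\tag{3.4}$$
By Lemma 2.1, $\|q_{g,l}\|_4$ is negligible. The third function is
$$R=\sum_{i\ge0}e^{-(\omega+1)t_i}P_{t_i}\Big(\sum_{g,l}q_{g,l}^2\Big).$$
It is bounded and satisfies
$$q_{g,l}^2\le R,\qquad P_\Delta R\le e^{(\omega+1)\Delta}R.\tag{3.5}$$
Since $|\langle\nu_0,P_tg\rangle|\le Me^{\omega t}\|g\|_2$, the number $\langle\nu_0,R\rangle$ is negligible. We take
$$V=\operatorname{span}\big(\{R\}\cup\{g,\ F_jg:\ g\in\mathcal G,\ j\le J\}\big).$$
Its dimension is at most $(2|\Phi|n+2)(J+1)+1\le N$.

A *$V$-scheme* is an adapted sequence of nonnegative measures $(\mu_k^-,\mu_k)_{k\le2K}$ that starts from $\nu_0$ and obeys steps 1 and 2, with no requirement that $\mu_k$ be atomic. For instance, $\mu_k=\mu_k^-=\rho_k^\Delta$ is a $V$-scheme. We write $\zeta_k=\mu_k-\mu_k^-$, which vanishes on $V$.

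**Lemma 3.2.** *Every $V$-scheme satisfies the following, for all indices up to $2K$.*

*(i) For each residual $q$ and each $g\in\mathcal G$, the norms $\|\langle\mu_k,|q|\rangle\|_\circ$ and $\|\langle\zeta_k,P_{t_l}g\rangle\|_\circ$ are negligible.*

*(ii) $\mathbb E^\circ\langle\mu_k,\varrho\rangle\le C\|\varrho\|_2+\text{negligible}$.*

*(iii) $\|\langle\mu_k,g_w\rangle\|_\circ\le Cu(w)^{1-1/r}$ for $w\in\partial\mathcal W$.*

**Proof.** For bounded $g\ge0$, positivity and (3.1) give
$$\mathbb E^\circ\big[\langle\mu_{k+1}^-,1\rangle\langle\mu_{k+1}^-,g\rangle\big]\le e^{\kappa^2\Delta}\,\mathbb E^\circ\big[\langle\mu_k,1\rangle\langle\mu_k,P_\Delta g\rangle\big].\tag{3.6}$$

(i) Apply (3.6) to $1$ and to $R$, which both belong to $V$. By (3.5),
$$\|\langle\mu_k,1\rangle\|_\circ\le C,\qquad\mathbb E^\circ[\langle\mu_k,1\rangle\langle\mu_k,R\rangle]\le C\langle\nu_0,R\rangle.$$
The same bounds hold for $\mu_k^-$. Since $\langle\mu,|q|\rangle^2\le\langle\mu,1\rangle\langle\mu,R\rangle$, the first claim follows for both $\mu_k$ and $\mu_k^-$. For the second, $\langle\zeta_k,P_{t_l}g\rangle$ vanishes if $l=0$, and otherwise equals $\langle\zeta_k,q_{g,l}\rangle$ by (3.4).

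(ii) Telescoping gives, for every bounded $g$,
$$\langle\mu_k,g\rangle=\langle\nu_0,P_{t_k}g\rangle+\sum_{l<k}\langle\mu_l,(f_l-1)P_{t_{k-l}}g\rangle+\sum_{l\le k}\langle\zeta_l,P_{t_{k-l}}g\rangle.\tag{3.7}$$
The first sum consists of martingale differences. Take $g=\varrho$, take expectations, and use (i).

(iii) Put $x_l=\mathbb E^\circ[\langle\mu_l,1\rangle\langle\mu_l,P_{t_{k-l}}\Psi\rangle]$. By (i) and the Cauchy–Schwarz inequality, replacing $\mu_l$ by $\mu_l^-$ changes $x_l$ negligibly. Thus $x_0\le C$, and (3.6) gives $x_{l+1}\le e^{\kappa^2\Delta}x_l+\text{negligible}$. Hence $x_k\le C$. Conclude with
$$\langle\mu_k,g_w\rangle^2\le u(w)^{2-2/r}\langle\mu_k,1\rangle\langle\mu_k,\Psi\rangle.\qquad∎$$

**Proposition 3.3.** *Every $V$-scheme satisfies, for $\varphi\in\Phi$ and $k\le2K$,*
$$\|\langle\mu_k-\rho_k^\Delta,\varphi\rangle\|_\circ\le N^{-(\frac14-o(1))\Lambda(N)}.$$

**Proof.** Let $\eta_k=\mu_k-\rho_k^\Delta$, and put
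$$[w]=\max_{k\le2K}e^{-\gamma t_k}\|\langle\eta_k,g_w\rangle\|_\circ<\infty.$$
Let $w\in\mathcal W$. Subtract the identities (3.7) for $\mu$ and for $\rho^\Delta$. By (3.1) and Lemma 3.2(i),
$$\|\langle\eta_k,g_w\rangle\|_\circ\le\Big(\Delta\sum_{l<k}\sum_\alpha\|\langle\eta_l,h_\alpha P_{t_{k-l}}g_w\rangle\|_\circ^2\Big)^{1/2}+\text{negligible}.$$
Insert (3.4). The residuals contribute negligibly, by Lemma 3.2(i) and because $\sum_\alpha\sup|h_\alpha|^2\le C$. By Minkowski's inequality and Lemma 2.1(ii), the other terms contribute at most
$$\sum_{\alpha,j}\Big(\Delta\sum_{l<k}b_j(t_{k-l})^2e^{2\gamma t_l}\Big)^{1/2}[w(\alpha,j)]\le e^{\gamma t_k}\sum_{\alpha,j}[w(\alpha,j)].$$
Therefore
$$[w]\le\sum_{\alpha,j}[w(\alpha,j)]+\text{negligible}.\tag{3.8}$$
Sum (3.8) over $\mathcal W$. Each word of $\mathcal W$ other than a root appears once on each side and cancels. By Lemma 3.2(iii) and (3.3),
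$$\sum_{\varphi\in\Phi}[\varphi]\le\sum_{w\in\partial\mathcal W}[w]+\text{negligible}\le Cn^{2-r}.$$
Finally, $e^{2\gamma T}n^{2-r}=N^{-(1-o(1))r}$ and $r\sim\Lambda(N)/4$. ∎

### 3.3 Continuous time observation

**Lemma 3.4.** *For $k\le2K$ and bounded $g$, we have $\mathbb E^\circ\|U_{t_k}g-U_k^\Delta g\|_2^2\le C\Delta\|g\|_2^2$.*

**Proof.** For a random operator $U$, put $\mathcal N(U)=\sup_{\|g\|_2\le1}\mathbb E^\circ\|Ug\|_2^2$. We have
$$U_k^\Delta=P_{t_k}+\sum_{l<k}U_l^\Delta(f_l-1)P_{t_{k-l}}.$$
With (2.1) and Gronwall's lemma, this shows that $\mathcal N(U_t)$ and $\mathcal N(U_k^\Delta)$ are bounded up to time $2T$.

For $s\in[t_l,t_{l+1})$, write $\underline s=t_l$ and $\bar U_s=U_l^\Delta$. Then
$$\begin{aligned}U_t-\bar U_t={}&P_t-P_{\underline t}+\int_{\underline t}^tU_shP_{t-s}\cdot dY_s+\int_0^{\underline t}(U_s-\bar U_s)hP_{t-s}\cdot dY_s\\&+\int_0^{\underline t}\bar U_sh(P_{t-s}-P_{\underline t-\underline s})\cdot dY_s-\sum_{t_l<\underline t}U_l^\Delta(f_l-1-h\cdot y_l)P_{\underline t-t_l}.\end{aligned}$$
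By (H1), $\|AP_t\|\le C/t$ on $(0,2T]$ [11]. Hence $\|P_a-P_b\|\le C\min(1,\Delta/a)$ when $|a-b|\le\Delta$, and the square of this bound has integral $O(\Delta)$ in $a$. The last sum consists of martingale differences with second moments $O(\Delta^2)$. So $D(t)=\mathcal N(U_t-\bar U_t)$ satisfies
$$D(t)\le C\|P_t-P_{\underline t}\|^2+C\Delta+C\int_0^tD(s)\,ds.$$
Gronwall's lemma gives $\int_0^{2T}D\le C\Delta$. At $t=t_k$ the first term vanishes, so $D(t_k)\le C\Delta$. ∎

**Proof of Theorem 3.1.** Write $\varepsilon_N$ for the bound in Proposition 3.3, and fix $k\le K$.

*Step 1: normalization.* Let $Z=\langle\rho_{t_k},1\rangle$. Then
$$Z(\nu_k^N-\nu_{t_k})=\mu_k-\rho_{t_k}+(Z-\langle\mu_k,1\rangle)\,\nu_k^N.$$
Since $\|\nu_k^N\|_*\le2$, the change of probability gives
$$\mathbb E\|\nu_k^N-\nu_{t_k}\|_*\le3\,\mathbb E^\circ\|\mu_k-\rho_{t_k}\|_*.$$

*Step 2: the statistics.* For $\varphi\in\Phi$, Proposition 3.3, Lemma 3.4 and (H2) give
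$$\mathbb E^\circ|\langle\mu_k-\rho_{t_k},\varphi\rangle|\le\varepsilon_N+C\sqrt\Delta.$$

*Step 3: the prediction.* Build $v$ and $v^\Delta$ from the increments of $Y$ on $[t_k,t_k+T]$, which are independent of $\mathcal F_{t_k}$ under $\mathbb P^\circ$. Let $\mu'$ be the $V$-scheme that coincides with $\mu$ up to step $k$ and performs no quadrature afterwards. Then
$$\langle\mu_k-\rho_{t_k},v\rangle=\langle\mu_k,v-v^\Delta\rangle+\langle\mu'_{k+K}-\rho^\Delta_{k+K},1\rangle+\langle\rho^\Delta_{k+K}-\rho_{t_k+T},1\rangle.$$
The first term has mean modulus at most $\mathbb E^\circ\langle\mu_k,\varrho\rangle$. This is $O(\sqrt\Delta)$ by Lemma 3.2(ii), since Lemma 3.4 gives $\|\varrho\|_2\le C\sqrt\Delta$. The second term has mean modulus at most $\varepsilon_N$, and the third at most $C\sqrt\Delta$. ∎

## 4 Optimality of the rate

The next theorem concerns all particle approximations, whether recursive or not.

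**Theorem 4.1.** *Fix $t\ge0$ and $T>0$, and let $\Phi=\{1\}$. For every large $N$ there is a finite-state signal, reversible for the uniform law $\varpi$, with $m=1$, $|h|\le1$ and $p_0\le2$, that has the following property. Every $\mathcal F_t$-measurable probability measure $\hat\nu$ with at most $N$ atoms satisfies*
$$\mathbb E\|\hat\nu-\nu_t\|_*\ge N^{-(\frac14+o(1))\Lambda(N)}.$$

The notation of this section is local, and constants depend only on $t$ and $T$. Put $S=t+T$. For a large integer $k$, let
$$J=\Big\lfloor\Big(\frac{\log k}{\log\log k}\Big)^2\Big\rfloor,\quad n=J^k,\quad\gamma=k\log k,\quad L=\frac k2\log\gamma,\quad R=\log J,\quad Q=\Big\lceil\frac{2L}{\log R}\Big\rceil.$$
Choose the least large $k$ for which $n\ge k^2N$. Then $\log N\sim2k\log\log k$, so
$$L\sim\tfrac14\Lambda(N)\log N.\tag{4.1}$$
The quantities $\log n$, $k\sqrt J$, $k\log R$, $R^2$ and $Q$ are all $o(L)$. Moreover $k\sqrt J=o(\gamma)$ and $Q\ge3k+2$.

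### 4.1 Construction of the signal

For $1\le i\le J$, let $\lambda_i=e^{i/\sqrt J}$. Let $g_i$ be the convolution on $\mathbb R_+$ of $e^{-s}$, $e^{-\lambda_is}$ and $e^{-s}$.

**Lemma 4.2.** *There are functions $\psi_j=\sum_ic_{ji}g_i$, $1\le j\le J$, orthonormal in $L^2(\mathbb R_+)$, with $|c_{ji}|\le e^{C\sqrt J}$ and $\int s\,\psi_j(s)^2ds\le C\sqrt J$.*

**Proof.** The functions $\sqrt{2\lambda_i}\,e^{-\lambda_is}$ have the Gram matrix
$$\operatorname{sech}\frac{i-j}{2\sqrt J}=\int_{\mathbb R} e^{\mathbf iy(i-j)/\sqrt J}\operatorname{sech}(\pi y)\,dy.$$
Restricting the integral to $|y|\le\pi\sqrt J$ shows that its eigenvalues are at least $e^{-\pi^2\sqrt J}$. So for a unit vector $x$, the function $f=\sum x_ie^{-\lambda_is}$ has squared norm at least $\tau=e^{-12\sqrt J}$.

The Fourier transform of $f$ is bounded by $\sqrt J/|y|$. Hence the frequencies $|y|>J/\tau$ carry at most $\tau/2$ of the squared norm. Convolving twice with $e^{-s}$ gives
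$$\Big\|\sum x_ig_i\Big\|_{L^2}^2\ge\frac\tau2\big(1+J^2/\tau^2\big)^{-2}\ge e^{-C\sqrt J}.$$
Take for $(c_{ji})$ the inverse square root of the Gram matrix of the $g_i$. Since $0\le g_i\le s^2e^{-s}/2$, we have $\psi_j^2\le e^{C\sqrt J-s}$. Splitting the integral at $s=2C\sqrt J$ gives the last claim. ∎

A state of the signal has four components:

- a label $i=(i_1,\dots,i_k)\in\{1,\dots,J\}^k$, constant in time;
- an amplitude $a\in\{0,1/Q,\dots,1\}$, constant in time;
- a position $x\in\{0,\dots,2k+1\}$;
- a pair of signs $\sigma=(\sigma_0,\sigma_1)$, where we write $\sigma_\ell=\sigma_{\ell\bmod2}$.

The edge $\{0,1\}$ has level $0$ and conductance $1/(2R)$. For $1\le\ell\le k$, the edges $\{2\ell-1,2\ell\}$ and $\{2\ell,2\ell+1\}$ have level $\ell$ and conductance $\gamma/(2R)$. Denote the conductances by $\mathsf c_{xy}$. Put $d_0=1$, $d_{2\ell}=\gamma\lambda_{i_\ell}$ for $\ell\geq1$, and $d_x=\gamma$ for odd $x$. Then
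$$R\sum_y\mathsf c_{xy}\le d_x.\tag{4.2}$$

Across an edge $\{x,y\}$ of level $\ell$, the chain jumps from $(x,\sigma)$ to $(y,\sigma')$ at the rate $\mathsf c_{xy}(1+a\sigma_\ell\sigma'_\ell)/4$. In addition, $\sigma$ is resampled uniformly at the rate $d_x-\sum_y\mathsf c_{xy}$. All rates are symmetric, so the chain is reversible for the uniform law.

The sensor is $h=aH$. Here $H=\sigma_0\sigma_1$ at $x=1,3,\dots,2k-1$, $H=\sigma_k$ at $x=2k+1$, and $H=0$ at even positions. Define
$$\Xi_i(a)=\frac14\sum_\sigma\sigma_0\,(U_S1)(i,a,0,\sigma),\qquad\chi(s)=\gamma\int_0^se^{-(s-s')-\gamma s'}ds'\in[0,1].$$

**Lemma 4.3.** *There are real numbers $\beta_a$, with $\sum_a|\beta_a|\le11^Q$, such that for every $i$*
$$\sum_a\beta_a\Xi_i(a)=\frac{1}{\gamma(2R)^{2k+1}}\int_{0<s_0<\dots<s_k<S}\chi(s_0)\prod_{\ell=1}^kg_{i_\ell}\big(\gamma(s_\ell-s_{\ell-1})\big)\,dY_{s_0}\cdots dY_{s_k},$$
*up to an error of norm at most $e^{-(2+o(1))L}$ in $L^2(\mathbb P^\circ)$.*

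**Proof.** Fix $i$. The generator is $\mathcal L_0+a\mathcal L_1$, with symmetric matrices $\mathcal L_0$ and $\mathcal L_1$. Use the basis of functions $(x,\epsilon)=1_x\,\epsilon(\sigma)$, where $\epsilon\in\{1,\sigma_0,\sigma_1,\sigma_0\sigma_1\}$.

For $\epsilon=1$, $\mathcal L_0$ is the graph Laplacian and $\mathcal L_1=0$. For $\epsilon\ne1$, $\mathcal L_0$ is diagonal with entries $-d_x$. The matrix $\mathcal L_1$ joins $(x,\sigma_\ell)$ to $(y,\sigma_\ell)$ with coefficient $\mathsf c_{xy}$ whenever $\{x,y\}$ has level $\ell$, and it has no other entries.

The matrix equation
$$dU=U(\mathcal L_0+a\mathcal L_1)\,ds+aUH\,dY$$
extends $\Xi_i$ to an entire function of $a$ with values in $L^2(\mathbb P^\circ)$. For $|a|\le R$, (4.2) gives $\mathcal L_0+(\operatorname{Re}a)\mathcal L_1\le0$. Itô's formula then yields
$$\|\Xi_i(a)\|_\circ\le C\sqrt k\,e^{R^2S/2}=e^{o(L)}.$$
By Cauchy's estimate, the Taylor coefficient of degree $p$ has norm at most $R^{-p}e^{o(L)}$.

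Now expand $U_S$ by Duhamel's formula in the terms $a\mathcal L_1\,ds$ and $aH\,dY$. To contribute to $\Xi_i$, a term must lead from $(0,\sigma_0)$ to the subspace $\epsilon=1$. Until it does, it can only move along the path
$$(0,\sigma_0)\overset{\mathcal L_1}{-}(1,\sigma_0)\overset H-(1,\sigma_1)\overset{\mathcal L_1}-(2,\sigma_1)\overset{\mathcal L_1}-(3,\sigma_1)\overset H-\cdots\overset{\mathcal L_1}-(2k+1,\sigma_k)\overset H-(2k+1,1).$$
This path has $3k+2$ edges. The coefficient of $a^{3k+2}$ therefore comes only from traversing it without backtracking. Integrate out the times of the $2k+1$ factors $\mathcal L_1$, and use $e^{s\mathcal L_0}1=1$ at the end. The result is exactly the expression in the statement.

Let the $\beta_a$ be the weights that recover the coefficient of degree $3k+2$ of a polynomial of degree at most $Q$ from its values at $0,1/Q,\dots,1$. Lagrange's formula gives
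$$\sum_a|\beta_a|\le\sum_{p=0}^Q\frac{(2Q)^Q}{p!\,(Q-p)!}\le(4e)^Q\le11^Q.$$
The terms of degree greater than $Q$ contribute at most $11^QR^{-Q}e^{o(L)}=e^{-(2+o(1))L}$. ∎

### 4.2 Proof of Theorem 4.1

*Step 1: a family of Wiener integrals.* For $w\in\{1,\dots,J\}^k$, let
$$\bar G_w=\int_{0<s_0<\dots<s_k<S}\chi(s_0)\prod_{\ell=1}^k\sqrt\gamma\,\psi_{w_\ell}\big(\gamma(s_\ell-s_{\ell-1})\big)\,dY_{s_0}\cdots dY_{s_k}.$$
Let $G_w$ be the same integral restricted to $s_0>t$, and let $\Gamma$ be the Gram matrix of the $G_w$ in $L^2(\mathbb P^\circ)$. We claim that
$$\Gamma\le T\cdot\mathrm{Id},\qquad\Gamma_{ww}\ge c.\tag{4.3}$$
The first bound follows from the Itô isometry and the orthonormality of the $\psi_j$.

For the second, restrict to $s_0\in[t+T/4,\,t+T/2]$, where $\chi\ge c$. Under the product of the densities $\gamma\psi_{w_\ell}(\gamma\,\cdot)^2$, the sum of the gaps $s_\ell-s_{\ell-1}$ has mean at most $Ck\sqrt J/\gamma=o(1)$. It is therefore smaller than $T/2$ with probability tending to one.

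*Step 2: a family of initial laws.* Write $c_{wi}=\prod_\ell c_{w_\ell i_\ell}$. For $u\in\{-1,1\}^n$, put
$$p_0^u=1+\delta\,1_{x=0}\,\sigma_0\,\beta_a\sum_wu_wc_{wi}.$$
We can choose $\delta=e^{-o(L)}$ so that $0\le p_0^u\le2$ for all $u$. These are probability densities, since the perturbation is odd in $\sigma_0$. By Lemma 4.3, the likelihood $Z^u=\langle\rho_S^u,1\rangle$ satisfies
$$Z^u=Z^0+\varsigma\sum_wu_w\bar G_w+\mathcal R^u,\qquad\|\mathcal R^u\|_\circ\le e^{-(2+o(1))L}.$$
Here $Z^0$ does not depend on $u$, and
$$\varsigma=\frac{4\delta}{|E|\,(2R)^{2k+1}\gamma^{1+k/2}}=e^{-(1+o(1))L}.$$

Define $\Pi F=(\mathbb E^\circ[FG_w\mid\mathcal F_t])_w\in\mathbb R^n$. Given $\mathcal F_t$, the difference $\bar G_w-G_w$ has chaos order at most $k$ in the increments after $t$. It is thus conditionally orthogonal to every $G_{w'}$, and
$$\Pi Z^u=\Pi Z^0+\varsigma\,\Gamma u+\Pi\mathcal R^u.\tag{4.4}$$

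*Step 3: counting supports.* Build $v$ from the increments of $Y$ on $[t,S]$. Let $\mathcal U\subset\mathbb R^n$ be the union of the spaces spanned by $N$ of the vectors $\Pi v(z)$, $z\in E$. There are at most $|E|^N$ such spaces.

Fix the observations up to time $t$, enlarge each space by the vector $\Pi Z^0$, and take $u$ uniform on $\{-1,1\}^n$. The unit sphere of each enlarged space has a $\frac12$-net of at most $5^{N+1}$ points. By (4.3), $e\cdot\Gamma u$ is sub-Gaussian with variance parameter $T^2$ for every unit vector $e$. Hence the largest squared norm of a projection of $\Gamma u$ onto an enlarged space has mean at most
$$CN\log|E|=o(n).$$

On the other hand, $\mathbb E_u|\Gamma u|^2=\operatorname{tr}\Gamma^2\ge c^2n$ and $|\Gamma u|\le T\sqrt n$. So the mean distance from $\Gamma u$ to the union of the enlarged spaces is at least $c'\sqrt n$.

Average over the observations, and use (4.4) together with $\mathbb E^\circ|\Pi\mathcal R^u|\le\sqrt T\|\mathcal R^u\|_\circ$. We find a deterministic $u$ such that
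$$\mathbb E^\circ\operatorname{dist}(\Pi Z^u,\mathcal U)\ge\varsigma.\tag{4.5}$$
We take $p_0=p_0^u$.

*Step 4: total variation.* Let $\hat\nu$ be as in the theorem, and put
$$D=\langle\rho_t,1\rangle\langle\nu_t-\hat\nu,v\rangle=Z^u-\langle\rho_t,1\rangle\langle\hat\nu,v\rangle.$$
Then $\mathbb E^\circ|D|=\mathbb E\|\hat\nu-\nu_t\|_*$ and $\|D\|_\circ\le2e^{S/2}$. The vector $\Pi(Z^u-D)$ lies in $\mathcal U$, so (4.5) gives
$$\varsigma\le\sum_w\mathbb E^\circ|DG_w|.$$
Nelson's inequality [8] states that, for $p\ge2$, the $L^p$ norm on the chaos of order $k+1$ is at most $(p-1)^{(k+1)/2}$ times the $L^2$ norm. Take $p=\log k$. Hölder's inequality, followed by interpolation between $L^1$ and $L^2$, gives
$$\varsigma\le n\sqrt T\,p^{(k+1)/2}\,(\mathbb E^\circ|D|)^{1-2/p}\,\|D\|_\circ^{2/p}\le e^{o(L)}(\mathbb E^\circ|D|)^{1-2/p}.$$
Thus $\mathbb E^\circ|D|\ge e^{-(1+o(1))L}$, and (4.1) completes the proof. ∎

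**Remark 4.4.** Without the sector condition, the Monte Carlo order cannot be improved in general. Take $T=1$ and $E=\{1,\dots,2N\}\times\mathbb R/\mathbb Z$ with the uniform initial law. Let $X_s=(i,x+s)$ and $h(i,x)=\cos(2\pi ix)$. Then $v(i,x)$ depends only on the $i$-th pair of Fourier coefficients of $dY$.

Given $\hat\nu$ with $N$ atoms, condition on $N$ of these pairs whose indices carry no atom. The conditional expectation of $\langle\nu_0-\hat\nu,v\rangle$ is a constant plus $(2N)^{-1}$ times a sum of $N$ independent copies of a nonconstant square integrable variable. The central limit theorem gives $\|\hat\nu-\nu_0\|_*\ge cN^{-1/2}$.

## 5 A signed algorithm computed by simulation

The particle method requires the values of the functions in $V$. If only the statistics in $\Phi$ are wanted, one can give up positivity and use the words alone.

**Proposition 5.1.** *Assume (H1)–(H3), and suppose that $X$ can be simulated exactly at prescribed times. For small $\varepsilon$, there is a recursive filter with a step $\Delta$ of order $\varepsilon^2$ that estimates each $\langle\nu_{t_k},\varphi\rangle$, for $\varphi\in\Phi$ and $t_k\le T$, with mean absolute error at most $\varepsilon$. It uses $\varepsilon^{-o(1)}$ state variables and arithmetic operations per step. Its coefficients are computed once, from $\varepsilon^{-4-o(1)}$ runs of $X$. The mean is taken over these runs and the observations.*

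**Proof.** We return to the notation of Section 3. Expand $f_l-1=\sqrt\Delta\sum_\alpha h_\alpha\xi_{l,\alpha}$, where the $\xi_{l,\alpha}$ are the orthonormal Hermite polynomials in $y_l/\sqrt\Delta$. Set $z_k(w)=0$ for $w\notin\mathcal W$. For $w\in\mathcal W$, set $z_0(w)=\langle\nu_0,g_w\rangle$ and, for $k\ge1$,
$$z_k(w)=\sum_{j\le J}b_j(t_k)\langle\nu_0,F_jg_w\rangle+\sqrt\Delta\sum_{l<k}\sum_{\alpha,j}b_j(t_{k-l})\,\xi_{l,\alpha}\,z_l(w(\alpha,j)).$$
The span of $b_1,\dots,b_J$ is translation invariant. So this is a linear recursion with $J$ state variables per word and $N^{1+o(1)}$ operations per step.

By (3.7) and (3.4), the numbers $\langle\rho_k^\Delta,g_w\rangle$, $w\in\mathcal W$, obey the same equations up to negligible terms. Hence their differences from $z_k(w)$ satisfy (3.8), and the bound of Proposition 3.3 holds for $z_k(\varphi)-\langle\rho_k^\Delta,\varphi\rangle$.

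Suppose the coefficients $\langle\nu_0,g_w\rangle$ and $\langle\nu_0,F_jg_w\rangle$ carry errors that are independent of $Y$ and have root mean square at most $\delta$. By Lemma 2.1(ii), this adds at most $J\delta/\sqrt\Delta$ to (3.8), and at most $N^C\delta/\sqrt\Delta$ to the final bound.

To estimate the coefficients, let $\tau$ be an independent exponential time of rate $2\gamma$. Then $F_jg(x)=\mathbb E_x[a_j(\tau)g(X_\tau)]$, where
$$a_j(s)=\frac{\sqrt{5j\gamma}}{2\gamma}\,e^{\gamma s}e_j(\gamma s),\qquad\mathbb E\,a_j(\tau)^2=\frac{5j}{2\gamma}.$$
By the Markov property, one run of $X$ gives an unbiased estimate of any coefficient. The letters $(\alpha_i,j_i)$ of a word in $\mathcal W$ satisfy $c_1\sum_i\sqrt{j_i}\le r\log N$. Since $r/\sqrt\gamma\to0$, the second moment of the estimate is at most
$$5J\prod_i\frac{5\kappa^2j_i}{2\gamma}\le5J\exp\Big(C\gamma^{-1/2}\sum_i\sqrt{j_i}\Big)\le N.$$
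Averaging $S$ runs for each of the at most $N$ coefficients gives $\delta\le\sqrt{N/S}$.

The output $\hat\varphi$ is $z_k(\varphi)/z_k(1)$ clipped to $[-1,1]$, or $0$ if $z_k(1)\le0$. With $Z=\langle\rho_{t_k},1\rangle$, we have in both cases
$$Z\,|\hat\varphi-\langle\nu_{t_k},\varphi\rangle|\le|z_k(\varphi)-\langle\rho_{t_k},\varphi\rangle|+3|z_k(1)-Z|.$$
Together with Lemma 3.4, this bounds the mean error by
$$N^{-(\frac14-o(1))\Lambda(N)}+C\sqrt\Delta+N^C(\Delta S)^{-1/2}.$$
It remains to take $\Delta$ a small multiple of $\varepsilon^2$, $N=N(\Delta)=\varepsilon^{-o(1)}$, and $S=\varepsilon^{-4-o(1)}$. ∎
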